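# Conditions for global maximum entropy in the generative a contrario approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Desolneux turned the *a contrario* detection of clusters into a generative model by finding the law of largest entropy that reproduces the detections made in a set of points. Her theorem assumes that the test regions form a partition, and it optimizes over independent, identically distributed (i.i.d.) points. We treat arbitrarily overlapping regions and independent points with possibly different laws, for observed points in general position. The i.i.d. optimum is then a Gibbs law. We prove that it is the unique optimum among all independent laws whenever its multipliers satisfy an explicit inequality, and that this inequality holds in Desolneux's example. For one cluster of $k$ points among $n$, with $2\le k\le n/2$, the inequality allows a log-contrast of order $k\log(n/k)$, and we show that this order is sharp.

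For line segments with disjoint rectangles, the independent models were known to be local maxima of the entropy and were conjectured to be global ones. We prove this for every angular precision $p\ge 1/74$, which includes the usual $p=1/8$. We also show that the conjecture can fail for very small $p$.

**Keywords:** a contrario detection, maximum entropy, overlapping regions, Poisson binomial distribution, clusters, line segments.

## 1 Introduction

An *a contrario* detector reports a geometric configuration when a noise model makes it too unlikely, given the number of configurations tested [7]. In [5], Desolneux reversed this procedure. Starting from the detections, she asked for the most random noise model under which they disappear, and for the most random law whose samples reproduce them. We use the numbering of the April 2014 version of that paper.

Three restrictions limit the answers given there.

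1. The explicit laws for clusters [5, Theorems 1 and 2] require the test regions to form a partition. Overlapping regions are left as an open question.
2. In these theorems, independence is expressed by a density with $n$ equal factors. Independent points with different laws are therefore not among the competitors.
3. For line segments, where different laws are allowed, only a local maximum is obtained [5, Propositions 3 and 4]. Its global optimality is conjectured after Lemma 3 of that paper.

Later, Desolneux and Leclaire [6] studied maximum entropy orientation fields constrained by local histograms. We know of no work that removes the restrictions above.

The last two restrictions have a common cause. When the laws differ, the number of points in a region is a Poisson binomial variable, and a constraint on its tail need not be convex in the parameters. Hoeffding [10] compared the probability of at least $k$ successes with its binomial counterpart when the mean lies outside $(k-1,k)$. Boland and Proschan [2] proved Schur convexity or concavity when all parameters lie on one side of $(k-1)/(n-1)$. Derman, Lieberman and Ross [8] gave conditions under which an equal allocation of a budget is optimal in a $k$-out-of-$n$ system. Arnosti and Ma [1] reduced problems in which both objective and constraint are expectations of functions of the count to shifted binomial laws. Our objective is an entropy, and the median constraint of [5] puts the binomial mean strictly between $k-1$ and $k$, where Hoeffding's comparison fails.

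Our main result is Theorem 2. For arbitrary regions, and observed points in general position, it gives
$$H(Q_0)-H(Q)\ \ge\ (1-\rho)\,\mathrm{KL}(Q\|Q_0).$$
Here $Q_0$ is the i.i.d. optimum, $Q$ is any admissible law of independent points, and $\rho$ is computed from the multipliers of $Q_0$. Thus $Q_0$ is the unique optimum when $\rho<1$. Proposition 3 shows that the bound $1$ can be improved by at most an absolute constant factor. The new ingredient is a quantitative substitute for Hoeffding's comparison inside the interval $(k-1,k)$ (Lemma 2). The same method yields the global optimality of the segment models for $p\ge1/74$ (Theorem 3).

We borrow three ideas. The Gibbs form of the i.i.d. optimum is an instance of Csiszár's information projection [3]. Varying two Bernoulli parameters at a time is the method of [10]. Bounding ratios of consecutive probabilities by tilting and applying Darroch's rule [4] is a device found in Pitman [13].

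Section 2 deals with clusters: the framework is set in Section 2.1, noise models are treated in Section 2.2, and the main theorem is proved in Section 2.3. Section 3 is devoted to line segments, and Section 4 lists what remains open. Two lemmas are proved in the appendices.

## 2 Clusters of points: overlapping regions and independent points

### 2.1 Framework and notations

We observe $n\ge2$ points $s^0=\{x_1^0,\dots,x_n^0\}$ in $D=[0,1]^2$. The test regions $R_1,\dots,R_{N_r}$ are arbitrary Borel subsets of $D$. We call *cells* the atoms of the algebra that they generate. Throughout Section 2, $s^0$ is in *general position*, meaning that each of its points lies in a cell of positive area. This is true for almost every $s^0$.

Let $k_i$ be the number of points of $s^0$ in $R_i$, and let $K_i$ be the same count for random points $X_1,\dots,X_n$. For $1\le k\le n$, write $B_{n,k}(t)=\mathbb P[\mathrm{Bin}(n,t)\ge k]$, which is an increasing bijection of $[0,1]$. We also set $B_{n,0}=1$. Fix $\varepsilon\in(0,1]$ with $\varepsilon/N_r\le1/2$. The region $R_i$ is *meaningful* if $N_rB_{n,k_i}(|R_i|)<\varepsilon$.

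**Definition 1** ([5]). The sets $\mathcal P$ and $\mathcal Q$ consist of the laws on $D^n$ satisfying
$$\sigma_i\big(\mathbb P[K_i\ge m_i]-\eta\big)\ge0\qquad\text{for all } i\in A,\tag{1}$$
with the following data.

- For $\mathcal P$ (no region is detected against the law): $\eta=\varepsilon/N_r$, $A=\{i:k_i\ge1\}$, $m_i=k_i$ and $\sigma_i=1$.
- For $\mathcal Q$ (the detections are reproduced in median): $\eta=1/2$. A meaningful region has $m_i=k_i$ and $\sigma_i=1$. Any other region has $\sigma_i=-1$, and $m_i>k_i$ is the least count that would make it meaningful. It is omitted from $A$ if no count up to $n$ does so.

The description of $\mathcal Q$ is the reading of the median conditions used in the proof of [5, Theorem 2]. In both cases we put
$$\alpha_i=B_{n,m_i}^{-1}(\eta).$$

Let $\mathcal J$ be the set of product laws $\mu_1\otimes\dots\otimes\mu_n$ on $D^n$ with finite differential entropy $H$. Let $\mathcal I\subset\mathcal J$ be the subset where all factors are equal. We address two questions.

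- Question 1: What are the maximizers of $H$ in $\mathcal P\cap\mathcal I$ and $\mathcal Q\cap\mathcal I$ when regions overlap?
- Question 2: When do they remain maximizers in $\mathcal P\cap\mathcal J$ and $\mathcal Q\cap\mathcal J$?

We write $\mathrm{KL}$ for the Kullback–Leibler divergence, $\operatorname{logit}t=\log\frac t{1-t}$, and
$$\phi_\alpha(t)=t\log\frac t\alpha-t+\alpha\ \ge0,\qquad d(t\|\alpha)=\phi_\alpha(t)+\phi_{1-\alpha}(1-t).$$
Thus $d$ is the divergence between two Bernoulli laws. For $q\in[0,1]^n$, let $C_k(q)$ be the probability that independent Bernoulli variables with parameters $q_1,\dots,q_n$ have a sum of at least $k$. We use four known facts; the first two are surveyed in [14].

- **(F1)** If $\sum_jq_j\le k-1$, then $C_k(q)\le B_{n,k}(\frac1n\sum_jq_j)$ [10].
- **(F2)** The law of a sum of independent Bernoulli variables is log-concave without internal zeros. Each of its modes is within distance $1$ of its mean [4].
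- **(F3)** For $1\le k\le n$, we have $k-1<nB_{n,k}^{-1}(1/2)<k$. Indeed, $B_{n,k}^{-1}(1/2)$ belongs to $(0,1)$ and lies between $\frac{k-1}{n-1}$ and $\frac k{n+1}$; see [12] and [5, Eq. (7)].
- **(F4)** For $2\le k\le n$, we have $B_{n,k}(\frac{k-1}n)\ge\frac14$ [9, Theorem 10].

### 2.2 Enriched noise models

We begin with Question 1, for $\mathcal P$ and $\mathcal Q$ at once. For $\lambda\in\mathbb R^A$, let $\mu_\lambda$ be the probability law on $D$ with density
$$f_\lambda=\frac1{Z_\lambda}\exp\Big(\sum_{i\in A}\lambda_i\mathbb 1_{R_i}\Big).$$

**Proposition 1.** *For either set of data in Definition 1, the concave function $G(\lambda)=\sum_i\lambda_i\alpha_i-\log Z_\lambda$ attains its maximum on the cone $\{\sigma_i\lambda_i\ge0\text{ for all }i\}$. A point of the cone is a maximizer if and only if*
$$\sigma_i(\mu_\lambda(R_i)-\alpha_i)\ge0\ \text{ for all } i,\quad\text{with equality when }\lambda_i\ne0.\tag{2}$$
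*For such a $\lambda$, the law $P_\lambda=\mu_\lambda^{\otimes n}$ is the unique maximizer of $H$ in $\mathcal I$ under (1). Moreover, every $P=\mu_1\otimes\dots\otimes\mu_n\in\mathcal J$ satisfies*
$$H(P_\lambda)-H(P)=\mathrm{KL}(P\|P_\lambda)-\sum_{i\in A}\lambda_i\Big(n\alpha_i-\sum_{j=1}^n\mu_j(R_i)\Big).\tag{3}$$

*Proof.* Let $\nu$ be the average over $j$ of the uniform laws on the cells containing $x_j^0$. It has finite entropy, and $\nu(R_i)=k_i/n$. By (F3), $\sigma_i(k_i/n-\alpha_i)>0$ for all $i\in A$. On the cone, the inequality $\mathrm{KL}(\nu\|\mu_\lambda)\ge0$ reads
$$G(\lambda)\le-H(\nu)-\sum_i|\lambda_i|\,|k_i/n-\alpha_i|.$$
Hence the maximum is attained. Since $\partial_iG=\alpha_i-\mu_\lambda(R_i)$, the conditions (2) are the first order conditions, and they are sufficient by concavity.

We have
$$-H(\mu_j)=\mathrm{KL}(\mu_j\|\mu_\lambda)+\sum_i\lambda_i\mu_j(R_i)-\log Z_\lambda,$$
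while (2) gives $-H(\mu_\lambda)=\sum_i\lambda_i\alpha_i-\log Z_\lambda$. Subtracting and summing over $j$ proves (3).

Finally, a law $\mu^{\otimes n}$ satisfies (1) exactly when $\sigma_i(\mu(R_i)-\alpha_i)\ge0$ for all $i$. So $P_\lambda$ satisfies (1). For any other such law, the right side of (3) is positive. □

We write $P_0$ and $Q_0$ for the laws $P_\lambda$ associated with $\mathcal P$ and $\mathcal Q$. They are unique even when $\lambda$ is not, and any maximizer $\lambda$ may be used below.

For unequal factors, the last term of (3) can have the wrong sign. The next proposition reduces its control to one inequality per region.

**Proposition 2.** *Let $\lambda$ be as in Proposition 1. Suppose that for each $i$ with $\lambda_i\ne0$ there is $\Lambda_i\in(0,\infty]$ such that*
$$\sigma_i\Big(n\alpha_i-\sum_jq_j\Big)\le\frac1{\Lambda_i}\sum_j\phi_{\alpha_i}(q_j)\quad\text{whenever }\ \sigma_i(C_{m_i}(q)-\eta)\ge0.\tag{4}$$
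*Let $\rho$ be the essential supremum on $D$ of $\sum_{i:\lambda_i\neq0}|\lambda_i|\mathbb 1_{R_i}/\Lambda_i$. Then for every $P\in\mathcal J$ satisfying (1),*
$$H(P_\lambda)-H(P)\ge(1-\rho)\,\mathrm{KL}(P\|P_\lambda).$$

*Proof.* Let $f_j$ be the density of $\mu_j$, and put $g_j=f_j\log(f_j/f_\lambda)-f_j+f_\lambda$. Then $g_j\ge0$ and $\int_Dg_j=\mathrm{KL}(\mu_j\|\mu_\lambda)$. If $\lambda_i\ne0$, then $\mu_\lambda(R_i)=\alpha_i$, so the log-sum inequality gives $\phi_{\alpha_i}(\mu_j(R_i))\le\int_{R_i}g_j$. Applying (4) with $q_j=\mu_j(R_i)$, we obtain
$$\sum_i\lambda_i\Big(n\alpha_i-\sum_j\mu_j(R_i)\Big)\le\sum_j\int_Dg_j\sum_{i:\lambda_i\ne0}\frac{|\lambda_i|}{\Lambda_i}\mathbb 1_{R_i}\le\rho\,\mathrm{KL}(P\|P_\lambda).$$
The claim follows from (3). □

To prove inequalities such as (4), we describe what an asymmetric minimizer would have to look like.

**Lemma 1.** *Let $1\le k\le n$, $\alpha\in(0,1)$ and $\eta=B_{n,k}(\alpha)$. Let $c$ be continuous and strictly convex on $[0,1]$, and differentiable on $(0,1)$, with $c'(\alpha)>0$. Suppose that $q\ne(\alpha,\dots,\alpha)$ minimizes $\sum_jc(q_j)$ on the compact set $\{C_k\ge\eta\}$. Let $q_+$ and $q_-$ be its largest and smallest coordinates.*

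*Then $q_-<\alpha<q_+$ and $\sum_jq_j<n\alpha$. Moreover, there is $\tau\in(0,1]$ such that the following hold with $u=1-\tau q_+$ and $w=1-\tau q_-$.*

1. *We have $uw\ge1-\eta$. In particular, $1-\eta\le u<w\le1$.*
2. *The derivatives $c'(q_\pm)$, one-sided at $0$ and $1$, are finite, and $u\,c'(q_+)\le w\,c'(q_-)$. In particular,*
$$u\,\frac{c'(q_+)-c'(q_-)}{q_+-q_-}<\tau\,c'(\alpha).\tag{5}$$
3. *We have $\tau\sum_jq_j(1-q_j)\le\sum_jq_j-k+2$.*

The proof is given in Appendix A. We first apply the lemma to $\mathcal P$.

**Theorem 1.** *Let $\lambda$ be a vector of multipliers of $P_0$, let $E=\{i\in A:n\alpha_i>k_i-1\}$, and put*
$$\rho=\frac{\varepsilon}{N_r-\varepsilon}\ \operatorname*{ess\,sup}_D\ \sum_{i\in E}\lambda_i\mathbb 1_{R_i}.$$
*Then $H(P_0)-H(P)\ge(1-\rho)\mathrm{KL}(P\|P_0)$ for all $P\in\mathcal P\cap\mathcal J$. If $\rho<1$, then $P_0$ is the unique maximizer of $H$ in $\mathcal P\cap\mathcal J$.*

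*When $\varepsilon/N_r\le1/4$, the set $E$ contains only regions with $k_i=1$. In that case $\rho=0$ unless one of these regions has a nonzero multiplier.*

*Proof.* Fix $i\in A$ and drop the index. Suppose first that $n\alpha\le k-1$. If $\sum_jq_j<n\alpha$, then (F1) gives $C_k(q)<\eta$. So (4) holds with $\Lambda=\infty$.

Next we show that (4) always holds with $\Lambda=(1-\eta)/\eta$. This amounts to saying that $(\alpha,\dots,\alpha)$ is a minimizer for the cost $c(t)=\phi_\alpha(t)+\Lambda(t-\alpha)$. Suppose that a different point is a minimizer. Since $\log(q_+/q_-)\ge(q_+-q_-)/q_+$, inequality (5) gives
$$u<\tau q_+\Lambda=(1-u)\Lambda.$$
This means $u<1-\eta$, contrary to Lemma 1(1).

Proposition 2 now gives the inequality. The assertion on $E$ follows from (F4). □

### 2.3 Distributions reproducing the detections

At the level $\eta=1/2$, (F3) shows that the case $n\alpha\le k-1$ never occurs. The other bound used above gives only $\Lambda=1$. Our main theorem provides a bound that grows with the cluster, and it covers constraints of both signs.

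**Theorem 2.** *Let the regions be arbitrary, let $s^0$ be in general position, and let $\varepsilon/N_r\le1/2$. Let $\lambda$ be a vector of multipliers of $Q_0$, and put*
$$\rho=\operatorname*{ess\,sup}_D\ \sum_{i\in A}\frac{6\,|\lambda_i|}{n\alpha_i\log(1/\alpha_i)}\,\mathbb 1_{R_i}.$$
*Then every $Q\in\mathcal Q\cap\mathcal J$ satisfies*
$$H(Q_0)-H(Q)\ge(1-\rho)\,\mathrm{KL}(Q\|Q_0).$$
*In particular, if $\rho<1$, then $Q_0$ is the unique law of maximal entropy among all laws in $\mathcal Q$ that make the points independent.*

*Proof.* The central step is the following lemma.

**Lemma 2.** *Let $1\le k\le n$ and $\alpha\in(0,1)$, with $B_{n,k}(\alpha)\le1/2$. If $C_k(q)\ge B_{n,k}(\alpha)$, then*
$$n\alpha-\sum_jq_j\le\frac3{n\alpha(1-\alpha)}\sum_j(q_j-\alpha)^2.$$

*Proof.* Put $V=n\alpha(1-\alpha)$, $L=V/6$ and $c(t)=(t-\alpha)^2+2L(t-\alpha)$. The claim is that $\sum_jc(q_j)\ge0$ on the constraint set. Suppose not, and let $q$ be a minimizer. Lemma 1 applies to it. Write
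$$\delta=n\alpha-\sum_jq_j>0,\qquad W=\sum_j(q_j-\alpha)^2,\qquad v=\sum_jq_j(1-q_j).$$
Expanding $t(1-t)$ around $\alpha$ gives
$$V=v+(1-2\alpha)\delta+W.\tag{6}$$

We bound the three terms. The minimum is negative, so $W<2L\delta$. We have $\sum_jq_j>k-1$, since otherwise (F1) and $\delta>0$ would give $C_k(q)<B_{n,k}(\alpha)$. We also have $n\alpha<k$ by (F3). Hence $\delta<1$.

Inequality (5) reads $u<\tau L$, and Lemma 1(1) gives $u\ge1/2$. Therefore
$$1\le1/\tau<2L.$$
By Lemma 1(3) and $n\alpha<k$, we get $v<(2-\delta)/\tau<2L(2-\delta)$. Substituting in (6),
$$V<2L(2-\delta)+1+2L\delta=4L+1<6L=V,$$
which is a contradiction. □

We return to the theorem. Fix $i\in A$, drop the index, and let $q$ satisfy $\sigma(C_m(q)-\frac12)\ge0$. We claim that
$$\sigma\Big(n\alpha-\sum_jq_j\Big)\le\frac3{n\alpha(1-\alpha)}\sum_j(q_j-\alpha)^2.\tag{7}$$
For $\sigma=1$ this is Lemma 2. For $\sigma=-1$, exchanging successes and failures gives
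$$C_{n-m+1}(1-q_1,\dots,1-q_n)=1-C_m(q)\ge\tfrac12=B_{n,n-m+1}(1-\alpha).$$
Then (7) is Lemma 2 applied to these parameters.

For $t\in[0,1]$, Taylor's formula gives
$$\phi_\alpha(t)=(t-\alpha)^2\int_0^1\frac{(1-s)\,ds}{\alpha+s(t-\alpha)}\ge(t-\alpha)^2\int_0^1\frac{(1-s)\,ds}{\alpha+s(1-\alpha)}.$$
The functions $1-s$ and $1/(\alpha+s(1-\alpha))$ are both decreasing. Chebyshev's integral inequality therefore yields
$$\phi_\alpha(t)\ge\frac{\log(1/\alpha)}{2(1-\alpha)}\,(t-\alpha)^2.\tag{8}$$
Together, (7) and (8) prove (4) with $\Lambda_i=\frac16n\alpha_i\log(1/\alpha_i)$. Proposition 2 concludes the proof. □

Heavy overlap does not by itself make $\rho$ large. Suppose that all $\lambda_i\ge0$, and that the regions with $\lambda_i>0$ leave a set of positive area uncovered. Then $\sum_i\lambda_i\mathbb 1_{R_i}=\log(f_\lambda/\min f_\lambda)$. So $\rho<1$ as soon as the log-contrast $\log(\max f_\lambda/\min f_\lambda)$ is smaller than $\Lambda_i$ for each of these regions, however many of them cover a given point.

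For a partition the condition has a closed form.

**Corollary 1.** *Suppose that the regions form a partition, and that the meaningful ones are $R_1,\dots,R_\ell$. Put $\gamma=(1-\sum_{i\le\ell}\alpha_i)/(1-\sum_{i\le\ell}|R_i|)$. If*
$$\gamma|R_i|>\alpha_i^{\,1+n\alpha_i/6}\qquad(1\le i\le\ell),$$
*then the law of [5, Theorem 2] is the unique maximizer of $H$ in $\mathcal Q\cap\mathcal J$.*

*Proof.* For every $i\in A$ we have $B_{n,m_i}(|R_i|)<\varepsilon/N_r\le1/2$, hence $|R_i|<\alpha_i$. By (F3), $\sum_{i\le\ell}\alpha_i<1$. Thus $0<\gamma\le1$.

Take $\lambda_i=\log(\alpha_i/(\gamma|R_i|))$ for $i\le\ell$, and $\lambda_i=0$ otherwise. Then $\mu_\lambda(R_i)=\alpha_i$ for $i\le\ell$, and $\mu_\lambda(R_i)=\gamma|R_i|$ for $i>\ell$. This is the law of [5], and it satisfies (2). The stated condition is $\rho<1$. □

The running example of [5] has $n=100$, $\alpha_1\simeq0.116$, $\alpha_2\simeq0.066$ and $\gamma|R_i|\simeq0.0083$. The multipliers are about $2.6$ and $2.1$, whereas $\Lambda_1\simeq4.2$ and $\Lambda_2\simeq3.0$. Hence $\rho\simeq0.7$, and the corollary applies.

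We now show that Theorem 2 needs a condition, and that its condition has the right order.

**Proposition 3.** *Let $2\le k\le n/2$ and $\alpha=B_{n,k}^{-1}(1/2)$. Let $p\in(0,\alpha)$ satisfy*
$$\lambda:=\operatorname{logit}\alpha-\operatorname{logit}p\ \ge\ 33\,n\alpha\log(1/\alpha).$$

1. *There is $q\in[0,1]^n$ with $C_k(q)=1/2$ and $\sum_jd(q_j\|p)<n\,d(\alpha\|p)$.*
2. *Take $\varepsilon=1$ and the partition $\{R,D\setminus R\}$, where $R$ has area $p$ and contains $k$ observed points. Then $Q_0$ does not maximize $H$ in $\mathcal Q\cap\mathcal J$. For this partition, the hypothesis on $p$ is exactly $\rho\ge198$.*

*Proof.* For every $q$, a direct computation gives
$$\sum_jd(q_j\|p)-n\,d(\alpha\|p)=\sum_jd(q_j\|\alpha)-\lambda\Big(n\alpha-\sum_jq_j\Big).\tag{9}$$
We need an elementary bound on the median of a beta law, proved in Appendix B.

**Lemma 3.** *If $1\le k\le(n+1)/2$, then $nB_{n,k}^{-1}(1/2)\ge k-\frac12$.*

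Let $q$ have $k$ coordinates equal to $\beta=2^{-1/k}$, and the others equal to $0$. Then $C_k(q)=1/2$. Since $k(1-2^{-1/k})$ increases with $k$, we have $k-k\beta\ge2-\sqrt2$. By Lemma 3,
$$n\alpha-\sum_jq_j\ge\tfrac32-\sqrt2.$$

Next, $\alpha<k/n\le1/2<\beta$, so $d(\beta\|\alpha)\le d(1\|\alpha)=\log(1/\alpha)$. Lemma 3 gives $k\le\frac43n\alpha$. Also, $(n-k)\,d(0\|\alpha)\le(n-k)\frac\alpha{1-\alpha}\le n\alpha$. Hence
$$\sum_jd(q_j\|\alpha)\le\Big(\frac43+\frac1{\log2}\Big)n\alpha\log\frac1\alpha<2.8\,n\alpha\log\frac1\alpha.$$
As $33(\frac32-\sqrt2)>2.8$, the right side of (9) is negative. This proves the first point.

For the second point, $R$ is meaningful because $B_{n,k}(p)<1/2$. Its complement is not, because $B_{n,n-k}(1-p)\ge1-B_{n,k}(p)>1/2$. By the proof of Corollary 1, the multiplier of $R$ is $\lambda$, and $H(Q_0)=-n\,d(\alpha\|p)$.

Let $\mu_j$ give mass $q_j$ to $R$, with constant density on $R$ and on $D\setminus R$. The product of these laws puts at least $k$ points in $R$ with probability $1/2$. It also puts at least $n-k+1$ points in $D\setminus R$ with probability $1/2$. It therefore belongs to $\mathcal Q$, and its entropy $-\sum_jd(q_j\|p)$ exceeds $H(Q_0)$. □

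For $2\le k\le n/2$, the quantity $n\alpha\log(1/\alpha)$ is of order $k\log(n/k)$. This is therefore the order of the log-contrast at which a single cluster ceases to be best generated by identically distributed points.

## 3 Line segments: from local to global maxima

### 3.1 Framework and notations

We keep the setting of [5, Section 3]. The LSD algorithm [11] provides rectangles $r_1,\dots,r_M$, which are assumed to be disjoint. A pixel of $r_i$ is *aligned* when its orientation lies in the arc of length $2p\pi$ centered at the direction of $r_i$, where $p\in(0,1)$ is the precision. The rectangle $r_i$ has $n_i$ pixels, of which $k_i$ are aligned in the observed field.

Let $\eta\in(0,1)$ satisfy $B_{n_i,k_i}(p)<\eta$ for all $i$, and put $\alpha_i=B_{n_i,k_i}^{-1}(\eta)$. Let $\mathcal C_\eta$ be the set of laws with independent orientations under which each $r_i$ has at least $k_i$ aligned pixels with probability at least $\eta$.

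We define $\Pi_\eta\in\mathcal C_\eta$ as follows. Outside the rectangles, orientations are uniform. In $r_i$, each orientation has density $\alpha_i/(2p\pi)$ on the aligned arc and $(1-\alpha_i)/(2(1-p)\pi)$ elsewhere. The two models of [5, Propositions 3 and 4] are the laws $\Pi_\eta$ for $\eta=\varepsilon/N_{tests}\le1/2$ and for $\eta=1/2$. They are shown there to be local maxima of the entropy in $\mathcal C_\eta$.

### 3.2 Global optimality of the enriched models

Let $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Define the increasing function $p^*$ by
$$\operatorname{logit}p^*(\eta)=\operatorname{logit}\xi-\frac1\xi,\qquad\xi=1-\sqrt{1-\eta}.$$
In particular,
$$p^*(1/2)=\frac1{1+(1+\sqrt2)\,e^{2+\sqrt2}}\simeq0.01345<\frac1{74}.$$

**Theorem 3.** *In the setting of Section 3.1, suppose that each rectangle satisfies at least one of the following conditions:*

- *(a) $p\ge p^*(\eta)$;*
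- *(b) $\eta\le1/4$ and $k_i\ge2$;*
- *(c) $\eta\le1/2$ and $\operatorname{logit}\alpha_i-\operatorname{logit}p<n_ih(\alpha_i)/6$.*

*Then $\Pi_\eta$ is the unique global maximizer of the entropy in $\mathcal C_\eta$. In particular, both models of [5] are unique global maximizers whenever $p\ge1/74$.*

*Proof.* We start with the reduction used in [5]. An orientation that is aligned with probability $t$ has entropy at most $\log2\pi-d(t\|p)$. Equality holds exactly when its density is constant on the aligned arc and on the complement of that arc. The rectangles are disjoint, so we may treat one at a time and drop the index. We must prove the following property:

$(\ast)$ *The point $(\alpha,\dots,\alpha)$ is the unique minimizer of $\sum_jd(q_j\|p)$ on $\{C_k\ge\eta\}$.*

The identity (9) holds with $\lambda=\operatorname{logit}\alpha-\operatorname{logit}p>0$. In case (b), (F4) gives $n\alpha\le k-1$. Then (F1) gives $\sum_jq_j\ge n\alpha$ on the constraint set, and $(\ast)$ follows from (9).

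In case (c), we apply (8) to both terms of $d$ and obtain
$$d(t\|\alpha)\ge\frac{h(\alpha)}{2\alpha(1-\alpha)}(t-\alpha)^2.$$
By Lemma 2, the right side of (9) is at least $\big(1-\frac{6\lambda}{nh(\alpha)}\big)\sum_jd(q_j\|\alpha)$. This gives $(\ast)$ again.

Case (a) is the first half of the next lemma.

**Lemma 4.** *Let $\eta,p\in(0,1)$. If $p\ge p^*(\eta)$, then $(\ast)$ holds for all $1\le k\le n$ with $B_{n,k}(p)<\eta$. If $p<p^*(\eta)$, then for $n=2$ and $k=1$ the symmetric point is not even a local minimizer.*

*Proof.* Suppose that $(\ast)$ fails. Apply Lemma 1 to $c=d(\cdot\|p)$, whose derivative is $\operatorname{logit}t-\operatorname{logit}p$. Part 2 gives $0<q_-<q_+<1$ and
$$(w-u)\operatorname{logit}p\le w\operatorname{logit}q_--u\operatorname{logit}q_+=N(\tau),$$
where, for $s\in[\tau,1]$,
$$N(s)=w\log\frac{\tau q_-}{s-\tau q_-}-u\log\frac{\tau q_+}{s-\tau q_+}.$$
From the definitions of $u$ and $w$,
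$$N'(s)=(1-s)\Big(\frac1{s-\tau q_+}-\frac1{s-\tau q_-}\Big)\ge0.$$
Hence $N(\tau)\le N(1)=g(w)-g(u)$, where $g(z)=z\log\frac{1-z}z$. Therefore
$$\operatorname{logit}p\le\frac1{w-u}\int_u^wg'(z)\,dz,\qquad g'(z)=\log\frac{1-z}z-\frac1{1-z}.$$

For $s<0$, the function $\psi(s)=g'(e^s)$ has derivative $-(1-e^s)^{-2}$. It is thus decreasing and strictly concave. By concavity of the logarithm, the mean of $\log z$ over $[u,w]$ is at least $\frac12\log(uw)$. By Lemma 1(1), this is at least $\frac12\log(1-\eta)$. Jensen's inequality now gives
$$\operatorname{logit}p<\psi\big(\tfrac12\log(1-\eta)\big)=g'(1-\xi)=\operatorname{logit}p^*(\eta).$$
This proves the first assertion.

For the second, let $n=2$, $k=1$ and $p<p^*(\eta)$. Then $\alpha=\xi>p$. The curve $q_1=1-(1-\xi)e^s$, $q_2=1-(1-\xi)e^{-s}$ stays on $\{C_1=\eta\}$. Along it the cost is an even function of $s$, and its second derivative at $0$ is
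$$2(1-\xi)\Big(\frac1\xi-\operatorname{logit}\xi+\operatorname{logit}p\Big)<0.$$
This proves the lemma, and with it the theorem. □

The threshold $p^*(\eta)$ is thus the best one that is valid for all $n$ and $k$. The theorem also applies above the median level. Since $p^*(3/4)=1/(1+e^2)<1/8$, it covers every $\eta\le3/4$ at the usual precision.

The extremal case $k=1$ lies outside [5, Lemma 3], whose hypotheses are $k\ge2$, $B_{n,k}(p)<\eta\le1/2$ and $\operatorname{logit}p>-(n+1)$. These hypotheses alone do not imply the conjectured global optimality. They hold for $n=1000$, $k=2$, $\eta=1/2$ and $p=e^{-1000}$. Here Lemma 3 and (F3) give $0.0015\le\alpha<0.002$. Hence $33\,n\alpha\log(1/\alpha)<430$, while $\lambda>990$. By Proposition 3(1), the symmetric point is not a global optimum.

## 4 Discussion and open questions

The generative cluster model of [5] extends to overlapping regions. When $\rho<1$, it stays optimal if the points are allowed different laws. For a single cluster, this can fail once the log-contrast exceeds a constant multiple of $k\log(n/k)$. For disjoint segments, global optimality holds at every precision $p\ge1/74$.

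Several questions remain.

- The best constant in the condition of Theorem 2 lies between $1$ and $198$. We do not know its value, nor the optimal independent law beyond it.
- For overlapping regions, the multipliers come from a finite-dimensional concave problem, and $\rho$ is evaluated after solving it. Bounds on $\rho$ in terms of the geometry alone would be useful.
- For segments, we have not determined the best precision threshold when $k\ge2$ is imposed, and we have not treated overlapping rectangles.

## Appendix A: Proof of Lemma 1

The symmetric point is admissible, so strict convexity gives
$$0\ge\sum_j\big(c(q_j)-c(\alpha)\big)>c'(\alpha)\sum_j(q_j-\alpha).$$
Hence $\sum_jq_j<n\alpha$ and $q_-<\alpha$. If we had $q_+\le\alpha$, then $C_k(q)\le C_k(q_-,\alpha,\dots,\alpha)<\eta$. So $q_+>\alpha$. Lowering $q_+$ slightly lowers the cost, and therefore $C_k(q)=\eta$.

Number the coordinates so that $q_1=q_+$ and $q_2=q_-$. Let $Y$ be the sum of the other $n-2$ Bernoulli variables, and put $a=\mathbb P[Y=k-1]$ and $b=\mathbb P[Y=k-2]$. Then
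$$C_k(q)=\mathbb P[Y\ge k]+a(q_++q_-)-(a-b)q_+q_-.$$
If $a\le b$, replacing $q_+$ and $q_-$ by their average would preserve the constraint and strictly lower the cost. So $a>b$. We set $\tau=1-b/a\in(0,1]$, and the formula becomes
$$C_k(q)=\mathbb P[Y\ge k]+\frac a\tau(1-uw).\tag{10}$$

*Part 1.* By the log-concavity in (F2), $\mathbb P[Y=m-1]\le(1-\tau)\mathbb P[Y=m]$ for all $m\le k-1$. Summing these inequalities gives $\mathbb P[Y\le k-2]\le1-\tau$, and then $\mathbb P[Y\le k-3]\le(1-\tau)^2$. Let $T\in\{0,1,2\}$ be the sum of the first two Bernoulli variables. Then
$$1-\eta=\mathbb P[Y\le k-1-T]\le\mathbb E\big[(1-\tau)^T\big]=uw.$$

*Part 2.* For small $s\ge0$, replace $(q_+,q_-)$ by $\big((1-ue^s)/\tau,\ (1-we^{-s})/\tau\big)$. Both coordinates move into $[q_-,q_+]$, and $C_k$ is unchanged by (10). The right derivative of the cost at $s=0$ is
$$\frac{-u\,c'(q_+)+w\,c'(q_-)}\tau,$$
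and it must be nonnegative. By convexity, the only possible infinite values are $c'(q_+)=+\infty$ and $c'(q_-)=-\infty$. Either would make this derivative $-\infty$, so both are excluded. Finally,
$$u\big(c'(q_+)-c'(q_-)\big)\le(w-u)\,c'(q_-)<\tau(q_+-q_-)\,c'(\alpha),$$
which is (5).

*Part 3.* It is enough to prove
$$k-2\le\sum_{j\ge3}\big(q_j-\tau q_j(1-q_j)\big),\tag{11}$$
because the corresponding terms for $j=1,2$ are nonnegative.

If $\tau=1$, then $b=0<a$. The law of $Y$ has no internal zeros, so $Y\ge k-1$ almost surely. Thus at least $k-1$ of the parameters $q_j$ with $j\ge3$ equal $1$, and (11) follows.

If $\tau<1$, consider the law proportional to $(1-\tau)^m\,\mathbb P[Y=m]$. It is the law of a sum of independent Bernoulli variables with parameters
$$\tilde q_j=\frac{(1-\tau)q_j}{1-\tau q_j}=q_j-\frac{\tau q_j(1-q_j)}{1-\tau q_j}\le q_j-\tau q_j(1-q_j),\qquad j\ge3.$$
It gives the same positive mass to $k-2$ and $k-1$. By log-concavity, $k-1$ is a mode. Then (F2) gives $\sum_{j\ge3}\tilde q_j\ge k-2$, which proves (11). □

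## Appendix B: Proof of Lemma 3

The function $B_{n,k}$ is the distribution function of the beta law with parameters $k$ and $n-k+1$. Under the substitution $t=\sin^2\omega$, this law has a density on $(0,\pi/2)$ proportional to
$$F(\omega)=\sin^a\omega\,\cos^b\omega,\qquad a=2k-1\le b=2(n-k)+1.$$
Define $\omega_0\le\pi/4$ by $\tan\omega_0=T:=\sqrt{a/b}$. Then $\sin^2\omega_0=(k-\frac12)/n$. For $0<s<\omega_0$ and $z=\tan s$,
$$\log\frac{F(\omega_0+s)}{F(\omega_0-s)}=2a\operatorname{artanh}(z/T)-2b\operatorname{artanh}(Tz).$$
The function $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at $0$. Hence $\operatorname{artanh}(Tz)\le T^2\operatorname{artanh}(z/T)$. Since $bT^2=a$, the displayed quantity is nonnegative.

The mass of $(0,\omega_0)$ is therefore at most that of $(\omega_0,2\omega_0)$. This gives $B_{n,k}\big((k-\frac12)/n\big)\le\frac12$. □

## References

[1] N. Arnosti and W. Ma. Tight guarantees for static threshold policies in the prophet secretary problem. arXiv:2108.12893, 2021.

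[2] P. J. Boland and F. Proschan. The reliability of $k$ out of $n$ systems. *Annals of Probability*, 11(3):760–764, 1983.

[3] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[4] J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35(3):1317–1321, 1964.

[5] A. Desolneux. When the a contrario approach becomes generative. Preprint, April 9, 2014. Journal version: *International Journal of Computer Vision*, 2016, doi:10.1007/s11263-015-0825-x.

[6] A. Desolneux and A. Leclaire. Stochastic image models from SIFT-like descriptors. *SIAM Journal on Imaging Sciences*, 11(4):2305–2338, 2018.

[7] A. Desolneux, L. Moisan, and J.-M. Morel. *From Gestalt Theory to Image Analysis: A Probabilistic Approach.* Springer, 2008.

[8] C. Derman, G. J. Lieberman, and S. M. Ross. Optimal allocations in the construction of $k$-out-of-$n$ reliability systems. *Management Science*, 21(3):241–250, 1974.

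[9] B. Doerr. An elementary analysis of the probability that a binomial random variable exceeds its expectation. *Statistics and Probability Letters*, 139:67–74, 2018. arXiv:1712.00519.

[10] W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

[11] R. Grompone von Gioi, J. Jakubowicz, J.-M. Morel, and G. Randall. LSD: a fast line segment detector with a false detection control. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 32(4):722–732, 2010.

[12] M. Payton, L. Young, and J. Young. Bounds for the difference between median and mean of beta and negative binomial distributions. *Metrika*, 36:347–354, 1989.

[13] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*, 77(2):279–303, 1997.

[14] W. Tang and F. Tang. The Poisson binomial distribution – old & new. arXiv:1908.10024, 2019.
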